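# DENOISERS SOLVE WHAT THEY CAN CHECK: INSTRUCTION EXECUTION WITH RESTRICTED PROMPT READOUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sampler can produce an answer that its denoiser cannot decode from the prompt. We study the minimizer of the flow-matching loss among fields that read the prompt through a finite-dimensional feature space. Earlier work bounded the risk of this model and showed that it can collapse to the unconditional field. We show that its outputs are governed by *checks*: features that vanish on all training prompts compatible with a given image. (1) *Content*: for every data law, the stochastic sampler reaches every set of images that has positive data mass and passes the checks. Under a regularity condition, it never outputs an image that fails a check, because the denoiser becomes a Newton-type step at low noise. (2) *Execution*: when the prompt is a well-conditioned nonlinear function of the image, an affine readout satisfies every prompt exactly, even with a small constant excess loss. A Langevin corrector recovers the true conditional law in the limit. With nearly orthogonal training images, an affine readout is exact for every Boolean function, including parity. (3) *Compute*: on a relational chain of length $L$, training yields a Jacobi iteration, for which $\Theta(L)$ steps and a log-noise range of $\Theta(L)$ are necessary and sufficient.

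## 1 INTRODUCTION

Image generators often fail when the requested content has to be worked out, although they draw the same content reliably once it is named. Anonymous (2026) document this gap and propose a model for it. The velocity may depend on the latent in any way, but its dependence on the prompt must lie in a finite-dimensional readout space $\mathcal H$. For images that depend on the prompt only through one answer bit, they bound the velocity risk in terms of *accessibility*, the squared norm of the answer's projection onto $\mathcal H$. At accessibility zero, the trained field ignores the prompt. They argue that the regression objective then keeps the sampler from using its latent as working memory.

Complexity-theoretic work treats two extremes. With exact scores and a deterministic target, denoising adds no serial computation to that of the network (Diaz Chao et al., 2026). An arbitrary drift can simulate a Turing machine (Liu, 2025). A trained model of limited capacity belongs to neither extreme: its score error is large, yet the objective determines its field. *Which images does such a model generate, and when does it execute an instruction that it cannot decode?*

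**Checking and decoding.** Consider the instruction "draw the solution of $Mx=r$." The solution is a complicated function of the prompt $(M,r)$. For a fixed candidate $x$, however, the residual $r-Mx$ is linear in the prompt.

**Why training finds the check.** At noise level $\tau$, a training latent lies within about $\tau$ of the solution. Its residual has size about $\tau$ and is typically correlated with the noise, so regression gives it a coefficient of order one. During sampling the latent may be far from the solution. The same coefficient then multiplies a large residual and produces a large correction. The sampler's clock $\log(1/\tau)$ is unbounded, which gives these corrections time to converge.

**Contributions.**

- **A law for the outputs of restricted readouts.** Refuting wrong images is always necessary for the stochastic sampler to avoid them. At regular images it is also sufficient (Theorem 1).
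- **Exact execution with affine readouts.** We prove global convergence for nonlinear captions, consistency of the corrected sampler, and exactness for Boolean prompts (Theorems 2–4). Arbitrarily small changes to the data can turn total collapse into perfect accuracy.
- **The cost of a chain.** In an exactly solvable model, the solvable chain length grows linearly with the log-noise range. Refining the grid on a short range cannot replace it (Theorem 5).

Appendix A discusses earlier work and Appendix B contains the proofs.

## 2 SETUP

**Restricted denoisers.** Let $A$ be a prompt and $D\in\mathbb R^d$ an image with $\mathbb E|D|^2<\infty$. Following Anonymous (2026), a readout is a space $\mathcal H\subset L^2(P_A)$ with basis $\Phi=(\phi_1,\dots,\phi_p)^\top$, where $\phi_1=1$. The *affine readout* consists of the affine functions of the prompt.

Flow matching uses $X_\sigma=(1-\sigma)D+\sigma G$ with independent $G\sim\mathcal N(0,I)$. We rescale this to $Z_\tau=D+\tau G$, with $\tau=\sigma/(1-\sigma)$. Since $\dot X_\sigma=(X_\sigma-D)/\sigma$, fitting a velocity is equivalent to fitting a denoiser. The optimum with prompt dependence in $\mathcal H$ is a regression at each latent:

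$$\hat D_\tau(z,a)=\mathbb E[D\,\Phi(A)^\top\mid Z_\tau=z]\;\mathbb E[\Phi(A)\Phi(A)^\top\mid Z_\tau=z]^{-1}\Phi(a).\tag{1}$$

Let $\bar D=\mathbb E[D\mid Z_\tau=z]$. Guidance of strength $\lambda>0$ replaces $\hat D$ by $\bar D+\lambda(\hat D-\bar D)$. We take $\lambda=1$ except in Theorem 1.

**Samplers.** Sampling starts from a seed at any finite level $\tau_0$. In the time $s=-\log\tau$, the *flow sampler* solves $\dot Z=\hat D-Z$. With $t=\tau^{-2}$ and $U=tZ$, the *stochastic sampler* solves $dU=\hat D\,dt+dB$ for a Brownian motion $B$. Both have the form

$$\frac{d}{ds}(Z-n)=\theta(\hat D-Z).\tag{2}$$

For the flow, $\theta=1$ and $n=0$. For the stochastic sampler, $\theta=2$ and $n=-\int_t^\infty dB_u/u$. This is a Brownian motion in $\tau^2$, so $n=O(\sqrt\tau)$. Pathwise claims about the stochastic sampler hold almost surely.

A sampler *outputs* $x$ if $Z\to x$ as $\tau\to0$. The usual Euler update in $\sigma$ becomes

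$$Z_{j+1}=Z_j+h_j\big(\hat D_{\tau_j}(Z_j,a)-Z_j\big),\qquad h_j=1-\tau_{j+1}/\tau_j.\tag{3}$$

## 3 THEORETICAL ANALYSIS

### 3.1 CONTENT: WHICH IMAGES CAN APPEAR

Write $Q(x)=\mathbb E[\Phi(A)\Phi(A)^\top\mid D=x]$.

**Definition 1.** *A **check** for the image $x$ is a function $h\in\mathcal H$ with $h(A)=0$ almost surely given $D=x$. Equivalently, its coefficient vector lies in $\ker Q(x)$. A prompt $a$ **refutes** $x$ if $h(a)\ne0$ for some check $h$.*

**Definition 2.** *An image $x_0$ is **regular** if the following hold.*

1. *Near $x_0$, $D$ has a positive continuous density and $Q$ is continuous.*
2. *Near $x_0$, the rows of a $C^1$ matrix $C(x)\in\mathbb R^{q\times p}$ form a basis of $\ker Q(x)$.*
3. *For the residual $V(x,a)=C(x)\Phi(a)$, the mean Jacobian $\bar J=\mathbb E[\partial_xV(x_0,A)\mid D=x_0]$ has rank $q$.*

At a regular image, $S=\mathbb E[\partial_xV\,\partial_xV^\top\mid D=x_0]\succeq\bar J\bar J^\top$ is invertible.

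**Theorem 1 (Checks govern the outputs).** *Fix any data law, readout, prompt $a$ and guidance strength $\lambda>0$.*

*(a) Let $E$ be a measurable set of images that $a$ does not refute, with $\Pr(D\in E)>0$. If the seed has a positive density, the stochastic sampler outputs an image in $E$ with positive probability.*

*(b) If $x_0$ is regular, then*

$$\lim_{(z,\tau)\to(x_0,0)}\hat D_\tau(z,a)=x_0-\bar J^\top S^{-1}V(x_0,a).\tag{4}$$

*Consequently, neither sampler outputs a regular image that $a$ refutes.*

Part (a) is an impossibility result for every renderer and every number of answers. No finite guidance strength removes errors that the readout cannot check. Part (b) identifies what training learns when checks exist. If $A=c(D)$ and the readout is affine, then $V=a-c(x)$, and (4) is Newton's step $x+J^+(a-c(x))$. Here $J=\nabla c$ and $J^+=J^\top(JJ^\top)^{-1}$.

The rank condition is needed. In the parity model of Anonymous (2026) on $m$ bits, readouts of degree between $\lceil m/2\rceil$ and $m-1$ refute almost all wrong images, but $\bar J=0$ and the field collapses. Also, (b) does not assert convergence, which can fail (Appendix B.5). The remaining theorems establish convergence in three settings.

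### 3.2 EXECUTION: NONLINEAR CAPTIONS

**Setting.** Let $D$ have density $\rho(x)=\exp(-\kappa|x|^2/2+\psi(x))$, with $\kappa>0$ and $\psi$ Lipschitz. Every bounded image distribution has this form after any positive amount of Gaussian smoothing. Let $A=c(D)\in\mathbb R^m$, where $m\le d$, the Jacobian $J$ of $c$ is Lipschitz, and its $m$ singular values lie in $[\gamma,\Gamma]$ everywhere, with $\gamma>0$. The readout is affine.

These captions include $c_i(x)=x_i-F_i(x_1,\dots,x_{i-1})$ for any $F_i$ with bounded first and second derivatives. Executing such a prompt means running a nonlinear recurrence.

**Theorem 2 (Exact execution).** *Let $\tilde D$ be a locally Lipschitz denoiser, affine in the prompt, whose excess loss satisfies*

$$\mathbb E\big[|\tilde D_\tau(z,A)-\hat D_\tau(z,A)|^2\mid Z_\tau=z\big]\le\varepsilon^2\tau^2\quad\text{for all }z\text{ and }\tau\le\tau_0,\tag{5}$$

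*where $\varepsilon<\gamma/\Gamma$. For every prompt $a\in\mathbb R^m$ and every seed, both samplers driven by $\tilde D$ output an image $x$ with $c(x)=a$.*

*For every sufficiently small constant step $h$, depending on the data, prompt and starting point, the Euler sampler converges geometrically to such an image.*

In particular, the theorem applies to $\hat D$ itself. Since $\tau_0$ and the seed are arbitrary, the prompt may be disclosed arbitrarily late. This is consistent with the steering-energy bound of Anonymous (2026), because the trained field has no energy budget.

A Langevin corrector (Song et al., 2021) also recovers the right distribution among the valid images.

**Theorem 3 (Exact conditional law).** *Assume in addition that $\psi$ and $c$ are smooth. Stop either sampler at level $\tau$, and from that point run*

$$dX=\tau^{-2}\big(\hat D_\tau(X,a)-X\big)\,dt+\sqrt2\,dB\tag{6}$$

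*for time $T$. As $\tau\to0$ and then $T\to\infty$, the law of $X_T$ converges weakly to the conditional law of $D$ given $A=a$, namely*

$$\nu_a\propto\rho\,\det(JJ^\top)^{-1/2}\,d\mathrm{vol}\quad\text{on }c^{-1}(a).$$

Thus a network that is only affine in its prompt suffices for asymptotically exact nonlinear conditioning. Theorem 2 also shows that collapse is unstable.

**Corollary 1 (Instability of collapse).** *Let $f:\{\pm1\}^m\to\{\pm1\}$, let $W$ be uniform on the cube, and let $\Xi_0$ be an independent standard Gaussian. Consider the prompt $(W,\Xi_0)$ and the image $(f(W),0)\in\mathbb R^{1+m}$. Arbitrarily close to this pair in $L^2$ is a pair whose affine optimum, given any prompt $(w,0)$ with $w\in\{\pm1\}^m$, outputs an image with first coordinate $f(w)$.*

For parity with $m\ge2$, the affine optimum for the unperturbed pair ignores the prompt entirely.

### 3.3 EXECUTION: BOOLEAN PROMPTS

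Now let the data give positive weights to pairs $(a_j,d_j)$, $1\le j\le N$. Call $a_1$ *exposed* if some $h\in\mathcal H$ has $h(a_1)=0$ and $h(a_j)\ge1$ for all $j\ne1$. Distinct Boolean prompts are exposed under the affine readout, with $h$ the Hamming distance to $a_1$. So are distinct unit-norm embeddings.

Put $H=\sum_jh(a_j)$. Let $\chi\ge1$ be the largest $\ell_1$ norm of the coordinates of $\Phi(a_1)$ in a basis chosen from the vectors $\Phi(a_j)$.

**Theorem 4 (Exact recall).** *Suppose that $N\ge2$, that $a_1$ is exposed, and that*

$$|\langle d_i,d_j\rangle-\delta_{ij}|\le\frac1{18\chi H}\quad\text{for all }i,j.$$

*Given $a_1$, both samplers output $d_1$ from every seed.*

**Corollary 2 (Zero accessibility, perfect accuracy).** *Fix $f:\{\pm1\}^m\to\{\pm1\}$ and $k\ge1$. For each $a\in\{\pm1\}^m$, independently draw one training image from the sign-product model of Anonymous (2026), that is, from $\mathcal N(0,I_d)$ conditioned on $\prod_{i\le k}\operatorname{sign}x_i=f(a)$. With probability tending to one as $d\to\infty$, the affine empirical optimum outputs an image with sign product $f(a)$ for every $a$ and every seed.*

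For parity, the answer has accessibility zero under both the empirical and the population law. Their respective optima have accuracies $1$ and $1/2$. The empirical model recalls $2^m$ linearly independent images, although at each latent its predictions span at most $m+1$ dimensions.

### 3.4 COMPUTE: HOW LONG A CHAIN CAN BE SOLVED

Unrestricted dependence on the latent could hide substantial computation. In the next model, the trained denoiser is explicit and local.

**Setting.** Fix $\beta>1$. Let $D\sim\mathcal N(0,I_L)$, and let $W_2,\dots,W_L$ be independent uniform signs, independent of $D$. The prompt $A=(W,R)$ specifies each coordinate relative to the previous one:

$$D_1=R_1,\qquad D_i=\beta W_iD_{i-1}+R_i.$$

The prompt determines the image. Put $\omega=1/(1+\beta^2)$ and $\mu=z/(1+\tau^2)$.

**Theorem 5 (Chain length and noise range).** *The affine optimum is the damped Jacobi step*

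$$\hat D_1=r_1,\qquad\hat D_i=(1-\omega)\mu_i+\omega(\beta w_i\mu_{i-1}+r_i).\tag{7}$$

*Moreover:*

1. *Every polynomial $g$ of degree below $L$ satisfies $\mathbb E(D_L-g(A))^2\ge1-\beta^{-2}$.*
2. *On the grid $\tau_j=2^{-j}$, for every prompt and seed,*
$$|Z_n-D|_\infty\le(2\beta)^L(1-\omega/4)^n\big(|Z_0|_\infty+2|D|_\infty\big).$$
3. *On any $n$-step grid with $\min\{n,\,1+\log(\tau_0/\tau_{n-1})\}\le L/6$, and for any seed independent of the prompt,*
$$\mathbb E(D_L-Z_{n,L})^2\ge(1-\beta^{-2})(1-2^{-L})^2.$$

The last coordinate has accessibility at most $\beta^{-2}$ at every degree below $L$. Nevertheless, for fixed $\beta$, a degree-one model computes it to accuracy $\delta$ in $O(L+\log(1/\delta))$ steps.

A uniform grid in $\sigma$ spans a log-noise range of only $O(\log n)$ between its interior points. It therefore needs $e^{\Omega(L)}$ steps. A flat accuracy curve in a step-count experiment does not show that a model is unable to compute across steps.

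## 4 CONCLUSION

Accessibility measures whether an answer can be predicted from the prompt alone. A sampler also holds a candidate image, which the readout can test. We have shown that such tests are necessary for exact stochastic generation, and that the ordinary denoising objective can turn them into exact solvers.

The results concern exact optima or, in Theorem 2, approximations that are uniform in the latent. The required noise levels can be very small, and Theorem 4 concerns training prompts in high dimension. We make no empirical claim about pretrained networks. A global convergence criterion for arbitrary checks remains open.

## A RELATED WORK

### A.1 Restricted denoisers and serial computation

The readout model and accessibility are taken from Anonymous (2026). Their theorems are compatible with ours, since their image is conditionally independent of the prompt given one bit. Levine & Weiss (2026) study restrictions on how the denoiser depends on the latent.

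The limitations proved by Liu (2025), Liu et al. (2026) and Diaz Chao et al. (2026) assume exact or sufficiently accurate scores. The last paper asks for objectives that make intermediate states carry useful computation. Theorem 5 shows that the standard objective can do so when capacity is restricted. We claim no complexity-class separation from that example.

### A.2 Linearized guidance

For an affine readout, (1) is the linear least-squares update used in Kalman filtering, whose connection to Gauss–Newton is classical (Bell & Cathey, 1993). Linearized guidance appears in Finzi et al. (2023), who also study its low-noise accuracy, and in Zheng et al. (2025). Utkarsh et al. (2025) add Gauss–Newton projections to a flow sampler. These methods evaluate the constraint at inference time. We analyze the outputs of the training optimum, which is fitted to prompt–image pairs alone.

### A.3 Tools

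Theorem 1(a) combines stochastic localization (Eldan, 2013) with the variational formula for the Christoffel function (see Lasserre & Pauwels, 2019). The limiting flow in Theorem 2 is the continuous Newton method (see Smale, 1976). Theorem 3 uses the retraction method of Katzenberger (1991). Zhang (2020) showed that projection along a related gradient flow preserves the conditional measure. The coefficient dynamics in Theorem 4 resemble the reweighted least-squares dynamics of Straszak & Vishnoi (2016), with different weights.

## B THEORETICAL ANALYSIS AND PROOFS

### B.1 Content: Theorem 1

*Proof of (a).*

**Step 1: Reference process.** For $t\ge t_0=\tau_0^{-2}$, let $U_t=tD+B'_t$, with $B'$ a Brownian motion independent of $(A,D)$. Write $\mathbb E_t$ for conditioning on the past of $U$. The resulting posterior is the one in (1) at $z=U_t/t$. By the innovation theorem, $dU=\bar D\,dt+dB$ for a Brownian motion $B$. Also $U_t/t\to D$.

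The sampler solves the same equation with the additional drift $\lambda u$, where $u=\hat D-\bar D$. Both initial laws have positive densities, so we may assume that they agree. Define

$$Q_t=\mathbb E_t[\Phi(A)\Phi(A)^\top],\qquad k_t=Q_t^{-1}\Phi(a),\qquad K_t=\Phi(a)^\top k_t.$$

**Step 2: $K_t$ is bounded when $D$ is not refuted.** Let

$$\Lambda(x)=\inf\{v^\top Q(x)v:\ v^\top\Phi(a)=1\}\in[0,1].$$

If $a$ does not refute $x$, then $\Phi(a)=Q(x)y$ for some $y$. Cauchy–Schwarz gives $\Lambda(x)\ge1/(y^\top Q(x)y)>0$. Since $Q_t=\mathbb E_tQ(D)$,

$$1/K_t=\min\{v^\top Q_tv:\ v^\top\Phi(a)=1\}\ge\mathbb E_t\Lambda(D).$$

The right side converges to $\Lambda(D)$ by martingale convergence. As $K_t$ is continuous, $\sup_tK_t<\infty$ almost surely on $\{D\in E\}$.

**Step 3: Bounded $K_t$ forces finite guidance energy.** The martingale $Q_t$ is a smooth function of $(t,U_t)$. Differentiating the posterior gives $dQ_t=\sum_\ell T_\ell\,dB_\ell$, where $T_\ell=\mathbb E_t[(D_\ell-\bar D_\ell)\Phi\Phi^\top]$. By Itô's formula,

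$$dK=-\sum_\ell k^\top T_\ell k\,dB_\ell+\sum_\ell k^\top T_\ell Q_t^{-1}T_\ell k\,dt.$$

Because $\phi_1=1$, we have $e_1^\top Q_te_1=e_1^\top Q_tk=1$, and hence $u_\ell=e_1^\top T_\ell k$. Cauchy–Schwarz gives $u_\ell^2\le k^\top T_\ell Q_t^{-1}T_\ell k$. The drift of $K$ is therefore at least $|u|^2$.

Stop when $K$ first reaches or exceeds a level $b$. Localization and monotone convergence show that the expected value of $\int|u|^2dt$ up to this time is at most $b$. By Step 2, $\int_{t_0}^\infty|u|^2dt<\infty$ almost surely on $\{D\in E\}$.

**Step 4: Change of measure.** Choose $b$ such that the event

$$\Big\{\lim_tU_t/t\in E,\ \int_{t_0}^\infty|u|^2dt<b\Big\}$$

has positive probability. Add the drift $\lambda u$ until the energy reaches $b$. By Novikov's criterion and Girsanov's theorem, the new path law is equivalent to the old one on the whole time axis. The event thus retains positive probability. On this event the drift is never switched off, so the process agrees with the sampler by pathwise uniqueness. ∎

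*Proof of (b).*

**Step 1: Rescaled features.** Let the rows of $C'$ be a basis of the range of $Q(x_0)$. For $z$ near $x_0$, the vector

$$\tilde\Phi=\big(\tau^{-1}C(z)\Phi,\ C'\Phi\big)$$

is another basis of $\mathcal H$. Put $\xi=(D-z)/\tau$. Regression does not depend on the basis, so, with expectations conditional on $Z_\tau=z$,

$$\hat D-z=\mathbb E[\xi\tilde\Phi^\top]\,\mathbb E[\tilde\Phi\tilde\Phi^\top]^{-1}\,\tau\tilde\Phi(a).\tag{8}$$

**Step 2: Limits of the moments.** Images outside a fixed small neighbourhood of $x_0$ contribute $e^{-\Omega(\tau^{-2})}$ to these moments, because $\Phi\in L^2$. Inside it, $\xi$ has density proportional to $\rho(z+\tau\xi)e^{-|\xi|^2/2}$, where $\rho$ is the local density of $D$. There $C(D)\Phi(A)=0$ almost surely, so

$$\tau^{-1}C(z)\Phi(A)=\tau^{-1}\big(C(z)-C(z+\tau\xi)\big)\Phi(A).$$

The matrix on the right is $O(|\xi|)$ and tends to $-\sum_\ell\xi_\ell\,\partial_\ell C(x_0)$. Condition on $D$, and use continuity of $Q$ and dominated convergence:

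$$\mathbb E[\tilde\Phi\tilde\Phi^\top]\to\operatorname{diag}\big(S,\ C'Q(x_0)C'^\top\big),\qquad\mathbb E[\xi\tilde\Phi^\top]\to(-\bar J^\top,\ 0).$$

Both diagonal blocks are invertible, and $\tau\tilde\Phi(a)\to(V(x_0,a),0)$. Substitution in (8) proves (4). The same argument gives $\bar D\to x_0$.

**Step 3: Outputs.** Suppose that a trajectory converges to a regular $x_0$. By (2), $Z-n$ converges while its derivative tends to $-\theta\lambda\bar J^\top S^{-1}V(x_0,a)$. This limit must vanish. Since $\bar J^\top$ is injective, $V(x_0,a)=0$. ∎

### B.2 Exact execution: Theorem 2

*Proof.* Constants may depend on the data, $\varepsilon$, $a$, $\tau_0$ and the path $n$, but not on $z$ or the step size.

**Step 1: Uniform expansion.** Put $\alpha=(1+\kappa\tau^2)^{-1}$ and $\mu=\alpha z$. Given $Z_\tau=z$, write $D=\mu+\sqrt\alpha\,\tau\xi$. Since $\psi$ is Lipschitz, the density of $\xi$ is proportional to the standard Gaussian density times $e^{O(\tau|\xi|)}$. Thus $\xi$ has bounded moments, mean $O(\tau)$ and covariance $I+O(\tau)$.

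Write $\bar c$ and $\Sigma$ for the posterior mean and covariance of $A$. Taylor expansion of $c$, with $J=J(\mu)$, gives

$$\bar D=\mu+O(\tau^2),\qquad\bar c=c(\mu)+O(\tau^2),$$

$$\operatorname{Cov}(D,A)=\tau^2\big(J^\top+O(\tau)\big),\qquad\Sigma=\tau^2\big(JJ^\top+O(\tau)\big).$$

For the affine readout, $\hat D=\bar D+\operatorname{Cov}(D,A)\Sigma^{-1}(a-\bar c)$. Write $\tilde D-\hat D=b+E_0(a-\bar c)$. Then (5) says that $|b|^2+\operatorname{tr}(E_0\Sigma E_0^\top)\le\varepsilon^2\tau^2$. Hence, below some fixed level $\tau_*$,

$$\tilde D-\mu=(J^+(\mu)+E)(a-c(\mu))+O(\tau),\qquad\|E\|\le\varepsilon/\gamma+O(\tau).\tag{9}$$

**Step 2: No explosion above $\tau_*$.** For a unit vector $v$, the function $v^\top c$ has a Lipschitz gradient of norm at least $\gamma$. Its variance under the uniform law on a small ball of fixed radius around $\mu$ is therefore bounded below. For $\tau\in[\tau_*,\tau_0]$, the posterior density on that ball is also bounded below. So $\Sigma^{-1}$ is bounded, and $|\tilde D|=O(1+|z|)$. By Grönwall's inequality, each trajectory reaches $\tau_*$ at a finite position. For Euler steps the bound is uniform in $h$.

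**Step 3: Contraction.** Set $y=\alpha(Z-n)$ and $e=a-c(y)$. Then $\mu=y+O(\sqrt\tau)$ and $|e|=O(1+|y|)$. Both $1-\alpha$ and $\dot\alpha$ are $O(\tau^2)$, and $J^+$ is Lipschitz. Equations (2) and (9) give

$$\dot y=\theta(J^+(y)+E)e+O(\sqrt\tau)(1+|y|),\qquad\|E\|\le\varepsilon/\gamma,\tag{10}$$

where the excess part of $E$ has been absorbed in the remainder.

Put $r=1-\varepsilon\Gamma/\gamma>0$ and $\mathcal V=1+|y|+4|e|/(\gamma r)$. Since $JJ^+=I$, for almost every $s$,

$$\frac{d|e|}{ds}\le-\theta r|e|+O(\sqrt\tau)\mathcal V,\qquad|\dot y|\le\frac{2\theta}\gamma|e|+O(\sqrt\tau)\mathcal V.$$

Consequently $\dot{\mathcal V}\le O(e^{-s/2})\mathcal V$, so $\mathcal V$ is bounded. The first inequality now makes $e$ decay exponentially, and the second makes $\dot y$ integrable. Thus $y$, and hence $Z$, converges to a solution of $c(x)=a$.

**Step 4: Euler steps.** The increment $y_{j+1}-y_j$ is $h$ times an expression of the form (10), with $\theta=1$. Taylor expansion adds $O(h^2)(|e_j|^2+\tau_j\mathcal V_j^2)$ to the increment of $e$. As long as $h\mathcal V_j$ is below a small constant,

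$$|e_{j+1}|\le(1-hr/2)|e_j|+O(h\sqrt{\tau_j})\mathcal V_j,\qquad\mathcal V_{j+1}\le\big(1+O(h\sqrt{\tau_j})\big)\mathcal V_j.$$

Since $\sum_jh\sqrt{\tau_j}\le2\sqrt{\tau_0}$, the resulting bound on $\mathcal V_j$ is independent of $h$. For small $h$, the condition therefore persists by induction. Both $e_j$ and $y_{j+1}-y_j$ decay geometrically. ∎

*Proof of Corollary 1.* Choose $F\in C_c^\infty(\mathbb R^m)$ equal to $f(w)$ near each vertex $w$. For an independent standard Gaussian $\Xi\in\mathbb R^m$, put

$$D=\big(f(W)+\delta^2\Xi_0,\ \delta W+\delta^2\Xi\big),\qquad c(y,x)=\Big(\frac x\delta,\ \frac{y-F(x/\delta)}{\delta^2}\Big).$$

The image is a bounded vector plus isotropic Gaussian noise. After reordering coordinates, the Jacobian of $c$ is block triangular with constant invertible diagonal blocks. It is also bounded and Lipschitz, so Theorem 2 applies. The equation $c(y,x)=(w,0)$ forces $y=f(w)$.

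As $\delta\to0$, we have $D\to(f(W),0)$ in $L^2$. Also $c(D)\to(W,\Xi_0)$ in $L^2$, since $F(W+\delta\Xi)=f(W)$ outside an event of probability $e^{-\Omega(\delta^{-2})}$. ∎

### B.3 Conditional law: Theorem 3

*Proof.* Write $e(x)=a-c(x)$ and $\mathcal M=c^{-1}(a)$. Condition on the preceding sampler's path. By Theorem 2, the starting point of (6) converges to a point of $\mathcal M$ as $\tau\to0$.

**Step 1: The drift.** Expand the posterior one order further than in B.2. Odd Gaussian moments vanish, so, locally uniformly in $x$,

$$\bar D=x+\tau^2\nabla\log\rho+O(\tau^3),\qquad\bar c=c+O(\tau^2),$$

$$\operatorname{Cov}(D,A)=\tau^2J^\top+O(\tau^4),\qquad\Sigma=\tau^2JJ^\top+O(\tau^4).$$

The drift in (6) is therefore

$$\nabla\log\rho+\tau^{-2}J^+e+J^+O(1)+O(|e|+\tau).\tag{11}$$

**Step 2: Newton retraction.** Solve $x'(u)=J^+(x(u))e(x)$ with $x(0)=x$, and set $\Psi(x)=x(1)$. Since $J^+$ is bounded and smooth, $\Psi$ is smooth on $\mathbb R^d$. Along the path, $e(x(u))=(1-u)e(x)$. Thus $\Psi$ retracts $\mathbb R^d$ onto $\mathcal M$, and $|\Psi(x)-x|\le|e(x)|/\gamma$.

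Restarting from $x(u)$ only reparametrizes the remaining path. Hence

$$\nabla\Psi\,J^+e=0\quad\text{everywhere}.\tag{12}$$

Also $\Psi=x+J^+e+O(|e|^2)$, so $\nabla\Psi=I-J^+J$ on $\mathcal M$. It follows that $\nabla\Psi\,J^+=O(|e|)$ locally.

**Step 3: The limiting diffusion.** Stop $X$ when it leaves a large ball. By (11),

$$de=-\tau^{-2}e\,dt+O(1)\,dt-\sqrt2J\,dB.$$

The drift of $|e|^4$ is at most $-4\tau^{-2}|e|^4+O(|e|^2)\le O(\tau^2)$. The maximal inequality for nonnegative supermartingales gives $\sup_{t\le T}|e|\to0$ in probability.

Let $Y=\Psi(X)$. By Itô's formula, (11) and Step 2, the coefficients of $Y$ differ by $O(|e|+\tau)$ from those of

$$dY=(\nabla\Psi\,\nabla\log\rho+\Delta\Psi)(Y)\,dt+\sqrt2\,\nabla\Psi(Y)\,dB.\tag{13}$$

These coefficients are locally Lipschitz. Doob's and Grönwall's inequalities show that $Y$, and hence $X$, converges in probability to the solution of (13), up to the stopping time. The limit lives on $\mathcal M$. Its generator is

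$$\mathcal L\varphi=\rho^{-1}\operatorname{div}(\rho\nabla\tilde\varphi)\big|_{\mathcal M},\qquad\tilde\varphi=\varphi\circ\Psi.$$

**Step 4: Identifying the generator.** Put $\eta=(J^+)^\top\nabla\tilde\varphi$, and decompose

$$\rho\nabla\tilde\varphi=F+\rho J^\top\eta,\qquad F=\rho(I-J^+J)\nabla\tilde\varphi.$$

By Step 2, $\eta=0$ on $\mathcal M$ and $\eta\cdot e=0$ everywhere. Fix $x\in\mathcal M$ and expand the last identity to second order along $x+uJ^+v$. This gives $v^\top\Omega v=0$ for all $v$, where $\Omega=\nabla\eta\,J^+$. So $\Omega$ is antisymmetric, and on $\mathcal M$,

$$\operatorname{div}(\rho J^\top\eta)=\rho\operatorname{tr}(\nabla\eta\,J^\top)=\rho\operatorname{tr}(\Omega JJ^\top)=0.$$

The field $F$ is tangent to every level set of $c$. For smooth compactly supported $\zeta$ and smooth $g$, integration by parts gives

$$\int g(c)\,\zeta\operatorname{div}F\,dx=-\int g(c)\,\nabla\zeta\cdot F\,dx.$$

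Apply the co-area formula and let $g$ concentrate at $a$. We obtain

$$\int\zeta\,\mathcal L\varphi\,d\nu_a=-\int\nabla_{\mathcal M}\zeta\cdot\nabla_{\mathcal M}\varphi\,d\nu_a.$$

Thus $\mathcal L$ is the weighted Laplacian of $(\mathcal M,\nu_a)$.

**Step 5: Long times.** The manifold $\mathcal M$ is closed in $\mathbb R^d$, hence complete. It is connected because it equals $\Psi(\mathbb R^d)$. In balls of a fixed small radius it is contained in a graph of bounded slope, so its volume in Euclidean balls grows polynomially. As $\rho$ has Gaussian tails, $\nu_a$ has finite mass.

On a complete connected weighted manifold of finite mass, the associated diffusion does not explode, and its law converges to the normalized measure from every starting point (Grigor'yan, 2009, Chapter 11). Non-explosion removes the stopping in Step 3, and convergence finishes the proof. ∎

### B.4 Boolean prompts: Theorem 4

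*Proof.*

**Step 1: Regression weights.** Let $\pi_j$ be the posterior probabilities. Put $\Phi_j=\Phi(a_j)$ and $Q=\sum_j\pi_j\Phi_j\Phi_j^\top$. By (1), $\hat D=\sum_jw_jd_j$ with $w_j=\pi_j\Phi_j^\top Q^{-1}\Phi_1$. Direct calculation gives

$$\sum_jw_j\Phi_j=\Phi_1,\qquad\sum_j\frac{w_j^2}{\pi_j}=\frac{w_1}{\pi_1}.$$

The second identity implies

$$0\le w_1\le1,\qquad w_j^2\le\pi_j/\pi_1.\tag{14}$$

For each basis $I$ among the $\Phi_j$, let $w^I$ be the representation of $\Phi_1$ supported on $I$. The Cauchy–Binet formula gives (see Ben-Tal & Teboulle, 1990)

$$w=\sum_I\frac{\det(\Phi_I)^2\prod_{j\in I}\pi_j}{\det Q}\,w^I.$$

This is a convex combination, so $\|w\|_1\le\chi$. In particular, neither sampler explodes.

**Step 2: Coordinates of the latent.** Along the trajectory, solve $\dot\xi=\theta(w-\xi)$ from $\xi=e_1$. At all times,

$$\xi_1\ge0,\qquad\|\xi\|_1\le\chi,\qquad\sum_j\xi_j\Phi_j=\Phi_1.$$

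By (2), the difference $v=Z-n-\sum_j\xi_jd_j$ satisfies $\dot v=-\theta(v+n)$. Hence $Z=\sum_j\xi_jd_j+o(1)$.

The posterior probability $\pi_j$ is proportional to the prior weight times $e^{q_j/\tau^2}$, where $q_j=\langle d_j,Z\rangle+(1-|d_j|^2)/2$. Put $\eta=1/(9H)$. Near-orthogonality gives $|q_j-\xi_j|\le3\eta/4+o(1)$, which is eventually at most $\eta$. By (14), at all late times,

$$\xi_j\le\xi_1-3\eta\quad\Longrightarrow\quad|w_j|=O\big(e^{-\eta/(2\tau^2)}\big).\tag{15}$$

**Step 3: Negative coordinates become small.** If $\xi_j\le-3\eta$, then (15) applies because $\xi_1\ge0$. At late times this gives $\dot\xi_j\ge2\theta\eta$. Therefore, eventually $\xi_j\ge-3\eta$ for every $j$.

**Step 4: Exposure selects the image.** We have $\sum_j\xi_jh(a_j)=h(a_1)=0$. Hence

$$\sum_{j\ne1}(\xi_j+3\eta)\le\sum_{j\ne1}(\xi_j+3\eta)h(a_j)=3\eta H=\tfrac13.$$

Thus $\xi_j+3\eta\le1/3$ for each $j\ne1$. Since $\sum_j\xi_j=1$, also $\xi_1\ge2/3$. Now (15) applies to all $j\ne1$, so $w\to e_1$ and $Z\to d_1$. ∎

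*Proof of Corollary 2.* All image coordinates beyond the first $k$ are independent standard Gaussians. Therefore $\langle d_i,d_j\rangle/d\to\delta_{ij}$ in probability, while $\chi$ and $H$ do not depend on $d$. Rescale the images, latents and noise level by $d^{-1/2}$, and apply Theorem 4 to each prompt. ∎

### B.5 Chains: Theorem 5

*Proof.*

**Step 1: The optimum.** More generally, let $R=MD$ for a bounded invertible random matrix $M$ independent of $D$. At a fixed latent, the affine readout is spanned by $1$, the entries of $M$, and $R-M\mu=M(D-\mu)$. Under the posterior, $D-\mu$ is centred, isotropic and independent of $M$. Both it and $M(D-\mu)$ are orthogonal to all functions of $M$. Regression gives

$$\hat D=\mu+K(r-M\mu),\qquad K=\mathbb E[M]^\top\,\mathbb E[MM^\top]^{-1}.\tag{16}$$

For the chain, $M=I-\beta\sum_{i\ge2}W_ie_ie_{i-1}^\top$. Thus $K=\operatorname{diag}(1,\omega,\dots,\omega)$, which proves (7).

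**Step 2: Low-degree predictors.** Put $v_i=\beta^{i-1}W_2\cdots W_i$. Then $Mv=e_1$, and $|v|$ is deterministic. Define

$$\zeta=W_2\cdots W_L\,\langle v,D\rangle/|v|.$$

We have $\mathbb E\zeta^2=1$ and $\mathbb E[\zeta D_L]=\beta^{L-1}/|v|\ge\sqrt{1-\beta^{-2}}$. For a polynomial $g$, Gaussian integration by parts given $W$ yields

$$\mathbb E[\zeta\,g(W,R)]=|v|^{-1}\,\mathbb E[W_2\cdots W_L\,\partial_{R_1}g].\tag{17}$$

If $\deg g<L$, then for fixed $D$ the function $(\partial_{R_1}g)(W,MD)$ has degree at most $L-2$ in $W$. So (17) vanishes. Cauchy–Schwarz applied to $\mathbb E[\zeta(D_L-g)]$ proves claim 1.

**Step 3: The geometric grid.** In the norm $\|y\|=\max_i(2\beta)^{-i}|y_i|$, we have $\|I-KM\|\le1-\omega/2$. By (16), $\hat D-D=(I-KM)(\mu-D)$. With $h_j=1/2$, it follows that

$$\|Z_{j+1}-D\|\le(1-\omega/4)\|Z_j-D\|+\tfrac12\,4^{-j}\|D\|.$$

Since $1-\omega/4\ge7/8$, summing gives $\|Z_n-D\|\le(1-\omega/4)^n(\|Z_0-D\|+\|D\|)$. Converting norms proves claim 2.

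**Step 4: Short noise ranges.** Fix the seed. Each $Z_{j,i}$ is then a polynomial in the prompt. By (3) and (7), $\partial_{R_1}Z_{j,i}=v_i\,y_{j,i}$ for deterministic numbers satisfying

$$y_{0,i}=0,\qquad0\le y_{j+1,i}\le y_{j,i}+h_j\,y_{j,i-1}\qquad(i\ge1),$$

with the convention $y_{j,0}=1$. Thus $y_{n,L}$ is at most the $L$-th elementary symmetric polynomial in the $h_j$, which is at most $(\sum_jh_j)^L/L!$.

Now $\sum_jh_j\le\min\{n,\,1+\log(\tau_0/\tau_{n-1})\}\le L/6$. Hence $y_{n,L}\le(\mathrm e/6)^L\le2^{-L}$. By (17),

$$\mathbb E[\zeta(D_L-Z_{n,L})]=\frac{\beta^{L-1}}{|v|}(1-y_{n,L}).$$

Cauchy–Schwarz and averaging over the seed prove claim 3. ∎

**Remark: checks do not guarantee convergence.** In (16), take $L=1$ and $M$ uniform on $\{-1,2\}$. Every image is regular, every wrong image is refuted, and $K=1/5$. For prompts with $M=-1$, the solution repels the flow, so all seeds but one diverge. As Theorem 1(b) requires, no trajectory converges to a wrong image.
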